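\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof of Optimal Sample Complexity for Iterated CVaR Reinforcement Learning with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sample complexity of Iterated CVaR reinforcement learning with a generative model. The main theorem of Deng, Khan and Zou (2025) states that value iteration on the empirical model, ICVaR-VI, finds an $\epsilon$-optimal policy from $\tO\big(\frac{SA}{\tau^2(1-\gamma)^4\epsilon^2}\big)$ samples, and from $\tO\big(\frac{SA}{(1-\gamma)^3\epsilon^2}\big)$ samples if $\tau\ge\gamma$. Here $\tau$ is the risk level, $\gamma$ the discount factor, and $S,A$ the numbers of states and actions. We prove both statements by one short argument whose only probabilistic input is the scalar Bernstein inequality. It uses no covering net, matrix inverse, total-variance lemma or case distinction. The argument gives the stronger bound $\mathcal O\big(\frac{\gamma(1-\gamma\tau)}{\tau(1-\gamma)^4\epsilon^2}\log\frac{4SA}{\delta}\big)$ per state-action pair, where $\delta$ is the failure probability, for every $\tau$, $\gamma$ and $\epsilon$. Up to the logarithm, this matches the lower bound of Deng, Khan and Zou at all risk levels.
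\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually ranks policies by expected return, which gives little weight to rare failures. Risk-sensitive RL replaces the expectation by a risk measure. In Iterated CVaR RL the replacement is made at every transition: the future is valued by its Conditional Value at Risk (CVaR), the mean of its lowest $\tau$-fraction of outcomes.

\citet{deng} asked how many calls to a generative model are needed to learn a good policy for this objective in a discounted Markov decision process (MDP). Their main theorem gives the two upper bounds in Table~\ref{tab} for the algorithm ICVaR-VI. Their analysis treats the problem as a distributionally robust MDP, and tracks the worst-case transition kernels of the true and empirical models through a separate argument for each bound.

In this paper, we give a direct proof of a single bound that contains both. It rests on three observations.
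\begin{enumerate}
\item The empirical CVaR of a fixed vector lies between two ordinary sample means, both unbiased for the true CVaR.
\item For a random sup-norm contraction with independent coordinates, a one-sided tail bound that holds at each deterministic point also holds at the random fixed point, with no loss.
\item An increasing map does not change which outcomes are lowest. So we may bend the empirical value function by the maps $x\mapsto x\pm\lambda x(1-x)$, whose curvature cancels the variance term in Bernstein's inequality.
\end{enumerate}
The complete proof occupies Appendices~\ref{app:lemmas} and~\ref{app:upper}, and uses no lemma of \citet{deng} or of any other RL paper. It also improves $\tau^{-2}$ to $\tau^{-1}$, which closes the gap to their lower bound.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
\textbf{Source} & \textbf{Risk level} & \textbf{Samples}\\
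\hline
\citet{deng}, upper bound & all $\tau$ & $\frac{SA}{\tau^2(1-\gamma)^4\epsilon^2}$\\
 & $\tau\ge\gamma$ & $\frac{SA}{(1-\gamma)^3\epsilon^2}$\\
\citet{oce}, upper bound & all $\tau$ & $\frac{SA}{\tau^2(1-\gamma)^6\epsilon^2}$\\
\textbf{This work}, upper bound & all $\tau$ & $SA\big\lceil\frac{\gamma(1-\gamma\tau)}{\tau(1-\gamma)^4\epsilon^2}\big\rceil$\\
\hline
\citet{deng}, lower bound for $\gamma>\frac12$ & all $\tau$ & $\frac{(1-\gamma\tau)SA}{\tau(1-\gamma)^4\epsilon^2}$\\
\hline
\end{tabular}
\caption{Bounds for learning an $\epsilon$-optimal Iterated CVaR policy, omitting constants and logarithms.}
\label{tab}
\end{table}

\section{Related Work}

\textbf{Iterated CVaR RL:}
The objective goes back to \citet{hardy}, and dynamic programming for nested risk measures to \citet{rusz}. \citet{du} studied episodic learning. The closest work is \citet{deng}, whose setting, algorithm and hard instances we use, and whose analysis follows the robust RL framework of \citet{shi}. We know of no other proof of their upper bounds. Their separate results on Worst-Path RL are not treated here.

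\citet{oce} cover general optimized certainty equivalents, at the cost of two more powers of the horizon for CVaR. They also report a CVaR lower bound of order $\tau^{-2}$ with a weaker horizon dependence. Theorem~\ref{thm:upper} rules out that rate as $\tau\to0$ with the other parameters fixed. So their bound can hold only with $\tau$-dependent constants or restrictions on the parameters; we have not examined its proof.

\medskip\noindent
\textbf{Risk-Neutral RL with a Generative Model:}
\citet{azar} obtained the rate $(1-\gamma)^{-3}$ from the Bellman equation for the variance \citep{sobel}. Our quadratic maps are a one-step substitute for that equation. Certifying a policy by a Bellman inequality is standard; see \citet{sidford}.

\citet{agarwal} handled the dependence of the empirical value function on the samples. They observed that, given the samples from all other states, it lies in a one-parameter family, which they covered by a net. The full range of $\epsilon$ was reached by \citet{li} and, for the unmodified algorithm, by \citet{zc24}. \citet{zc26} then removed the net by \emph{Bellman residual bracketing}, which uses monotonicity of a scalar residual to reduce the family to two endpoints. Our Lemma~\ref{lem:fixed} is a version of their principle, stated for an arbitrary contraction and threshold function, and we claim no priority for the idea. The rate of Theorem~\ref{thm:upper} at $\tau=1$, including its logarithm, is also theirs.

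\medskip\noindent
\textbf{Concentration of CVaR:}
For a fixed bounded variable and $N$ samples, the estimation rate $(\tau N)^{-1/2}$ is known \citep{brown,wang}. \citet{mhammedi} used dual weights to reduce CVaR estimation to estimating the mean of an auxiliary variable. Lemma~\ref{lem:cvar} follows that idea, with two auxiliary variables and a variance bound suited to the Bellman recursion.

\section{Preliminaries and Problem Formulation}

\textbf{Notations.}
Inequalities and functions act on vectors entrywise, scalars are identified with constant vectors, and $\|\cdot\|$ is the sup norm. A vector $V\in\mathbb R^{\cS}$ is viewed as a random variable under a distribution $p$ on $\cS$, with mean $\E_p[V]$ and variance $\Var_p(V)$.

\medskip\noindent
\textbf{Conditional Value-at-Risk (CVaR).}
For $\tau\in(0,1]$, the CVaR of $V$ under $p$ is \citep{ru}
\begin{equation}\label{eq:cvar}
\rho_p(V)=\sup_{t\in\mathbb R}\ \E_p\Big[t-\frac1\tau(t-V)_+\Big].
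\end{equation}
It is monotone and positively homogeneous, and $\rho_p(V+c)=\rho_p(V)+c$ for scalars $c$. Hence it is $1$-Lipschitz in the sup norm.

\medskip\noindent
\textbf{Iterated CVaR Objective.}
An MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, known rewards $r(s,a)\in[0,1]$, transition distributions $P_{s,a}$, and a discount factor $\gamma\in[0,1)$. The value $V^\pi$ of a stationary policy $\pi$ is the fixed point of the $\gamma$-contraction
\[
(\cT^\pi V)(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\rho_{P_{s,a}}(V)\big].
\]
The optimal value is $V^*=\sup_\pi V^\pi$.

\medskip\noindent
\textbf{Generative Model and Goal.}
We draw $N\ge1$ next states from each $P_{s,a}$, all independently, for a total of $NSA$ samples. The goal is an $\epsilon$-optimal policy, that is, a policy $\widehat\pi$ with $V^*-V^{\widehat\pi}\le\epsilon$.

\section{Algorithm}

Let $\widehat P_{s,a}$ be the empirical distribution of the samples from $(s,a)$. The empirical Bellman operator is
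\[
(\widehat\cT Q)(s,a)=r(s,a)+\gamma\rho_{\widehat P_{s,a}}(V_Q),\qquad V_Q(s)=\max_aQ(s,a).
\]
It is a monotone $\gamma$-contraction. We write $\widehat Q^*$ for its fixed point and $\widehat V^*=V_{\widehat Q^*}$.

\medskip\noindent
\textbf{ICVaR-VI.} Start from $\widehat Q_0=0$, compute $\widehat Q_k=\widehat\cT\widehat Q_{k-1}$ for $k=1,\dots,T$, and return $\widehat\pi(s)\in\argmax_a\widehat Q_T(s,a)$, with ties broken arbitrarily.

\section{Theoretical Results}

We state the upper bound first and the matching lower bound afterwards.

\begin{theorem}[Sample Complexity Upper Bound]\label{thm:upper}
Let $\tau\in(0,1]$, $\gamma,\delta\in(0,1)$ and $0<\epsilon\le\frac1{1-\gamma}$. If
\[
N\ge\frac{256\,\gamma(1-\gamma\tau)}{\tau(1-\gamma)^4\epsilon^2}\log\frac{4SA}{\delta}
\qquad\text{and}\qquad
T\ge\frac1{1-\gamma}\log\frac{20}{(1-\gamma)^2\epsilon},
\]
then ICVaR-VI returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
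\end{theorem}

\begin{remark}
This contains both parts of Theorem~1 of \citet{deng}. For every $\tau$ we have $\gamma(1-\gamma\tau)/\tau\le\tau^{-2}$, which gives $\tO\big(\frac{SA}{\tau^2(1-\gamma)^4\epsilon^2}\big)$ samples. For $\tau\ge\gamma$ we have $\gamma(1-\gamma\tau)/\tau\le1-\gamma^2\le2(1-\gamma)$, which gives $\tO\big(\frac{SA}{(1-\gamma)^3\epsilon^2}\big)$. Rounding $N$ up affects neither bound, since $(1-\gamma)^3\epsilon^2\le1$. The excluded cases are trivial: one iteration gives an optimal policy if $\gamma=0$, and every policy is $\epsilon$-optimal if $\epsilon>\frac1{1-\gamma}$.
\end{remark}

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper} (complete proof in Appendices~\ref{app:lemmas} and~\ref{app:upper})]
Rescale values to $[0,1]$, so that the target accuracy is $\lambda=(1-\gamma)\epsilon$. Lemma~\ref{lem:cvar} bounds the error of the empirical CVaR at a fixed vector, and Lemma~\ref{lem:fixed} carries the bound over to $\widehat V^*$. For all $(s,a)$ this gives
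\[
2\big|\rho_{\widehat P_{s,a}}(\widehat V^*)-\rho_{P_{s,a}}(\widehat V^*)\big|\le\lambda\sigma^2+\eta,
\]
where $\sigma^2$ is the variance of $\widehat V^*$ over its lowest $\tau$-fraction under $P_{s,a}$, and $\eta$ is small. For $\phi_\pm(x)=x\pm\lambda x(1-x)$ we have the exact identity
\[
\rho_{P_{s,a}}\big(\phi_\pm(\widehat V^*)\big)=\phi_\pm\big(\rho_{P_{s,a}}(\widehat V^*)\big)\mp\lambda\sigma^2 .
\]
The variance terms cancel, so $\phi_+(\widehat V^*)$ and $\phi_-(\widehat V^*)$ satisfy Bellman inequalities in the true MDP. Up to small errors, the first lies above $V^*$ and the second below $V^{\widehat\pi}$. They differ by at most $\lambda/2$.
\end{proof}

\noindent
\textbf{Comparison with the Earlier Proof.}
\citet{deng} decompose the error using four families of worst-case kernels and inverses of the form $(I-\gamma P)^{-1}$. They cover the threshold $t$ in \eqref{eq:cvar} by a net, once for Hoeffding's inequality and once for Bernstein's. For $\tau\ge\gamma$ they split the variance into three terms, which need a total-variance lemma, a total-variation bound and a concentration bound for empirical variances. None of these steps is needed here, and $\widehat V^*$ is the only value function at which the sampling error is evaluated.

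The shorter proof also covers two points that the earlier one, as written, does not. It accounts for the dependence of $\widehat\pi$ and the empirical values on the samples, where the earlier proof applies a bound for fixed vectors. It also dispenses with the conditions $\gamma\ge\frac12$ and $N\gtrsim(1-\gamma)^{-2}$ used there for $\tau\ge\gamma$.

\medskip
The next result is the lower bound of \citet{deng} with explicit constants. For completeness, Appendix~\ref{app:lower} verifies it using their construction.

\begin{theorem}[Sample Complexity Lower Bound]\label{thm:lower}
Let $S,A\ge2$, $\tau\in(0,1]$, $\gamma\in[\frac12,1)$, $\delta\in(0,\frac14)$ and $0<\epsilon\le\frac1{48(1-\gamma)}$. There are two MDPs with the following property. If an algorithm uses $N$ samples per state-action pair and, on each of the two, returns an $\epsilon$-optimal policy with probability at least $1-\delta$, then
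\[
N\ge\frac{1-\gamma\tau}{1536\,\tau(1-\gamma)^4\epsilon^2}\log\frac1{4\delta}.
\]
\end{theorem}

\noindent
\textbf{Tight Sample Complexity.}
In the range of Theorem~\ref{thm:lower}, the two bounds differ only in an absolute constant and the argument of the logarithm. This includes small $\tau$, where the bounds of \citet{deng} differ by a factor of order $1/\tau$.

\section{Conclusion}

Both upper bounds for ICVaR-VI follow from Bernstein's inequality, an extremal choice of fixed point, and a quadratic change of the value function. The same argument gives the minimax dependence on $\tau$, $\gamma$ and $\epsilon$ when all pairs are sampled equally often. Lemma~\ref{lem:fixed} uses nothing about CVaR, so it applies equally to other nested risk measures and to $(s,a)$-rectangular robust MDPs.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{agarwal}
A.~Agarwal, S.~Kakade, and L.~F. Yang.
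Model-based reinforcement learning with a generative model is minimax optimal.
In \emph{Proc. COLT}, pp.~67--83, 2020.

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
\emph{Machine Learning}, 91:325--349, 2013.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Brown(2007)]{brown}
D.~B. Brown.
Large deviations bounds for estimating conditional value-at-risk.
\emph{Operations Research Letters}, 35(6):722--730, 2007.

\bibitem[Deng et~al.(2025)]{deng}
Z.~Deng, S.~Khan, and S.~Zou.
Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model.
In \emph{Proc. AISTATS}, PMLR 258:3907--3915, 2025. arXiv:2503.08934.

\bibitem[Du et~al.(2022)]{du}
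Y.~Du, S.~Wang, and L.~Huang.
Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path.
arXiv:2206.02678, 2022.

\bibitem[Hardy and Wirch(2004)]{hardy}
M.~R. Hardy and J.~L. Wirch.
The iterated CTE: a dynamic risk measure.
\emph{North American Actuarial Journal}, 8(4):62--75, 2004.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li et~al.(2024)]{li}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen.
Breaking the sample size barrier in model-based reinforcement learning with a generative model.
\emph{Operations Research}, 72(1), 2024.

\bibitem[Mhammedi et~al.(2020)]{mhammedi}
Z.~Mhammedi, B.~Guedj, and R.~C. Williamson.
PAC-Bayesian bound for the conditional value at risk.
arXiv:2006.14763, 2020.

\bibitem[Mortensen and Talebi(2026)]{oce}
O.~Mortensen and M.~S. Talebi.
On the sample complexity of discounted reinforcement learning with optimized certainty equivalents.
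arXiv:2605.21763, 2026.

\bibitem[Rockafellar and Uryasev(2000)]{ru}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2:21--42, 2000.

\bibitem[Ruszczy\'nski(2010)]{rusz}
A.~Ruszczy\'nski.
Risk-averse dynamic programming for Markov decision processes.
\emph{Mathematical Programming}, 125:235--261, 2010.

\bibitem[Shi et~al.(2023)]{shi}
L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi.
The curious price of distributional robustness in reinforcement learning with a generative model.
In \emph{Proc. NeurIPS}, 2023.

\bibitem[Sidford et~al.(2018)]{sidford}
A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye.
Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model.
arXiv:1806.01492, 2018.

\bibitem[Sobel(1982)]{sobel}
M.~J. Sobel.
The variance of discounted Markov decision processes.
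\emph{Journal of Applied Probability}, 19(4):794--802, 1982.

\bibitem[Wang et~al.(2023)]{wang}
K.~Wang, N.~Kallus, and W.~Sun.
Near-minimax-optimal risk-sensitive reinforcement learning with CVaR.
In \emph{Proc. ICML}, pp.~35864--35907, 2023.

\bibitem[Zurek and Chen(2024)]{zc24}
M.~Zurek and Y.~Chen.
The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis.
arXiv:2410.07616, 2024.

\bibitem[Zurek and Chen(2026)]{zc26}
M.~Zurek and Y.~Chen.
Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL.
arXiv:2611.19566, 2026.

\end{thebibliography}

\appendix

\section{Notations and Useful Lemmas}\label{app:lemmas}

\textbf{Rescaling.}
In all appendices, $\cT^\pi$ and $\widehat\cT$ use the reward $(1-\gamma)r$ in place of $r$. By homogeneity, this multiplies all values and iterates by $1-\gamma$ and leaves $\widehat\pi$ unchanged. Values now lie in $[0,1]$, and the target accuracy is
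\[
\lambda=(1-\gamma)\epsilon\in(0,1].
\]
We also set $L=\log(4SA/\delta)$ and $\alpha=L/(\tau N)$.

\medskip\noindent
\textbf{Bernstein's inequality} \citep[Theorem~2.10]{blm}.
Let $\bar X$ be the average of $N$ i.i.d.\ variables with mean $m$, variance at most $v$, and values in an interval of length $B$. Then each of $\bar X-m$ and $m-\bar X$ exceeds $\sqrt{2vL/N}+BL/(3N)$ with probability at most $e^{-L}$.

\medskip\noindent
\textbf{The tail distribution.}
Fix a distribution $p$ on $\cS$ and $V\in[0,1]^{\cS}$. The objective in \eqref{eq:cvar} is increasing for $t\le0$ and nonincreasing for $t\ge1$, so the supremum may be taken over $[0,1]$.

Let $t^*=\min\{t:p(V\le t)\ge\tau\}\in[0,1]$. Define $w:\cS\to[0,1/\tau]$ to be $1/\tau$ on $\{V<t^*\}$, zero on $\{V>t^*\}$, and on $\{V=t^*\}$ the constant that makes $\E_p[w]=1$. Then, entrywise,
\begin{equation}\label{eq:tangent}
t-\frac1\tau(t-V)_+\ \le\ Y_t:=t+w\cdot(V-t)\qquad\text{for all $t$, with equality at }t=t^*.
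\end{equation}
Let $q$ be the distribution $q(s)=w(s)p(s)$, and put $\sigma_p^2(V)=\Var_q(V)$. Since $\E_p[Y_t]=\E_q[V]$ for all $t$, \eqref{eq:tangent} gives $\rho_p(V)=\E_q[V]$. A strictly increasing $\phi:[0,1]\to[0,1]$ preserves the order of the entries of $V$, so $\phi(V)$ has the same $w$ and $q$ as $V$. Thus
\begin{equation}\label{eq:sameq}
\rho_p(\phi(V))=\E_q[\phi(V)].
\end{equation}

\begin{lemma}[A fixed vector]\label{lem:cvar}
Fix $V\in[0,1]^{\cS}$, and let $\widehat p$ be the empirical distribution of $N$ independent samples from $p$. Each of the two quantities $\pm(\rho_{\widehat p}(V)-\rho_p(V))$ exceeds
\[
b_p(V):=\sqrt{2\alpha\big(\sigma_p^2(V)+1-\tau\big)}+\frac\alpha3
\]
with probability at most $2e^{-L}$.
\end{lemma}

\begin{proof}
Keep the $w$, $t^*$ and $Y_t$ defined from $p$, and average \eqref{eq:tangent} under $\widehat p$:
\[
\E_{\widehat p}[Y_{t^*}]\le\rho_{\widehat p}(V)\le\max_{t\in[0,1]}\E_{\widehat p}[Y_t].
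\]
As $Y_t$ is affine in $t$, it follows that $\rho_{\widehat p}(V)$ lies between $\E_{\widehat p}[Y_0]$ and $\E_{\widehat p}[Y_1]$. For $t\in\{0,1\}$, the variable $Y_t$ takes values in an interval of length $1/\tau$, and has mean $m=\rho_p(V)$ under $p$. Since $w^2\le w/\tau$ and $|m-t|\le1$,
\[
\Var_p(Y_t)\le\frac{\E_q[(V-t)^2]}{\tau}-(m-t)^2
=\frac{\sigma_p^2(V)+(1-\tau)(m-t)^2}{\tau}\le\frac{\sigma_p^2(V)+1-\tau}{\tau}.
\]
Apply Bernstein's inequality to $Y_0$ and to $Y_1$.
\end{proof}

\begin{lemma}[The random fixed point]\label{lem:fixed}
Let $F=(F_1,\dots,F_n)$ be a random $\gamma$-contraction of $[0,1]^n$ in the sup norm, with fixed point $\widehat x$. Suppose that the random functions $F_1,\dots,F_n$ are independent and have finitely many realizations. For any $i$ and any deterministic $g:[0,1]^n\to\mathbb R$,
\[
\Prob\big(F_i(\widehat x)>g(\widehat x)\big)\le\sup_{x\in[0,1]^n}\Prob\big(F_i(x)>g(x)\big).
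\]
The same holds with $<$ in place of $>$ on both sides.
\end{lemma}

\begin{proof}
Condition on $(F_j)_{j\ne i}$, and let $X$ be the finite set of values that $\widehat x$ can still take. For $x,y\in X$ and $j\ne i$ we have $|x_j-y_j|=|F_j(x)-F_j(y)|\le\gamma\|x-y\|$. As $\gamma<1$, this forces $\|x-y\|=|x_i-y_i|$.

Call $x\in X$ \emph{bad} if $x_i>g(x)$. Since $F_i(\widehat x)=\widehat x_i$, we must bound the probability that $\widehat x$ is bad. We may assume that a bad point exists. Let $y$ be one with the smallest $i$-th coordinate; it is determined by the conditioning. Whenever $\widehat x$ is bad, we have $\widehat x_i\ge y_i$, and so
\[
F_i(y)\ge F_i(\widehat x)-\|\widehat x-y\|=\widehat x_i-(\widehat x_i-y_i)=y_i>g(y).
\]
By independence, the conditional probability that $F_i(y)>g(y)$ is at most the stated supremum. For $<$, reverse the inequalities and take a bad point with the largest $i$-th coordinate.
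\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: Sample Complexity Upper Bound}\label{app:upper}

For a given pair $(s,a)$, abbreviate
\[
r=r(s,a),\qquad m=\rho_{P_{s,a}}(\widehat V^*),\qquad \widehat m=\rho_{\widehat P_{s,a}}(\widehat V^*),\qquad \sigma^2=\sigma^2_{P_{s,a}}(\widehat V^*).
\]

\noindent
\textbf{Step 1: Controlling the error at $\widehat V^*$.}
The $(s,a)$ coordinate of $\widehat\cT$ is random only through $\widehat P_{s,a}$, so Lemma~\ref{lem:fixed} applies to $F=\widehat\cT$. Use it with $i=(s,a)$ and the upper and lower thresholds
\[
g(Q)=(1-\gamma)r+\gamma\rho_{P_{s,a}}(V_Q)\pm\gamma\, b_{P_{s,a}}(V_Q).
\]
By Lemma~\ref{lem:cvar}, each of these $2SA$ applications has failure probability at most $2e^{-L}$. So with probability at least $1-\delta$, we have $|\widehat m-m|\le b_{P_{s,a}}(\widehat V^*)$ for all $(s,a)$. We work on this event from now on. Since $2\sqrt{2\alpha\sigma^2}\le\lambda\sigma^2+2\alpha/\lambda$ and $\lambda\le1$,
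\begin{equation}\label{eq:error}
2|\widehat m-m|\le\lambda\sigma^2+\eta,\qquad\text{where }\ \eta:=\frac{3\alpha}\lambda+3\sqrt{\alpha(1-\tau)}.
\end{equation}

\noindent
\textbf{Step 2: Cancelling the variance.}
Let
\[
\phi_\pm(x)=x\pm\lambda x(1-x),\qquad W_\pm=\phi_\pm(\widehat V^*).
\]
Both $\phi_\pm$ are strictly increasing, $2$-Lipschitz maps of $[0,1]$ onto itself. They are quadratic, so \eqref{eq:sameq} gives $\rho_{P_{s,a}}(W_\pm)=\phi_\pm(m)\mp\lambda\sigma^2$. Together with \eqref{eq:error}, this yields
\[
\phi_+(\widehat m)\ge\rho_{P_{s,a}}(W_+)-\eta,\qquad
\phi_-(\widehat m)\le\rho_{P_{s,a}}(W_-)+\eta.
\]
Now $\widehat Q^*(s,a)=(1-\gamma)r+\gamma\widehat m$ is a convex combination of $r$ and $\widehat m$. Since $\phi_+$ is concave, $\phi_-$ is convex and $\phi_-(r)\le r\le\phi_+(r)$, we get
\begin{align}
\phi_+\big(\widehat Q^*(s,a)\big)&\ge(1-\gamma)r+\gamma\rho_{P_{s,a}}(W_+)-\gamma\eta,\label{eq:plus}\\
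\phi_-\big(\widehat Q^*(s,a)\big)&\le(1-\gamma)r+\gamma\rho_{P_{s,a}}(W_-)+\gamma\eta.\label{eq:minus}
\end{align}

\noindent
\textbf{Step 3: Comparing with the true values.}
We have $\widehat V^*(s)\ge\widehat Q^*(s,a)$ for every $a$. Monotonicity and contraction give $0\le\widehat Q^*-\widehat Q_T\le\gamma^T$, so also $\widehat V^*(s)\le\widehat Q^*(s,\widehat\pi(s))+\gamma^T$. Therefore \eqref{eq:plus} and \eqref{eq:minus} imply, for every policy $\pi$,
\[
W_+\ge\cT^\pi W_+-\gamma\eta,\qquad W_-\le\cT^{\widehat\pi}W_-+\gamma\eta+2\gamma^T.
\]
Let $d=\max_s(V^\pi-W_+)(s)$. Then
\[
V^\pi=\cT^\pi V^\pi\le\cT^\pi(W_++d)=\cT^\pi W_++\gamma d\le W_++\gamma\eta+\gamma d,
\]
so $d\le\gamma\eta/(1-\gamma)$. Likewise $d'=\max_s(W_--V^{\widehat\pi})(s)$ satisfies $d'\le\gamma d'+\gamma\eta+2\gamma^T$. Since $W_+-W_-\le\lambda/2$ and $\pi$ was arbitrary,
\begin{equation}\label{eq:final}
V^*-V^{\widehat\pi}\le\frac\lambda2+\frac{2\gamma\eta+2\gamma^T}{1-\gamma}.
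\end{equation}

\noindent
\textbf{Step 4: Substituting $N$ and $T$.}
The condition on $N$ says that $\gamma\alpha(1-\gamma\tau)\le(1-\gamma)^2\lambda^2/256$. Both $1-\gamma$ and $\gamma(1-\tau)$ are at most $1-\gamma\tau$, so
\[
\gamma\eta=\frac{3\gamma\alpha}\lambda+3\sqrt{\gamma\alpha\cdot\gamma(1-\tau)}
\le\Big(\frac3{256}+\frac3{16}\Big)(1-\gamma)\lambda\le\frac{(1-\gamma)\lambda}5.
\]
The condition on $T$ gives $\gamma^T\le e^{-(1-\gamma)T}\le(1-\gamma)\lambda/20$. Hence the right side of \eqref{eq:final} is at most $\frac\lambda2+\frac{2\lambda}5+\frac\lambda{10}=\lambda$. \qed

\section{Proof of Theorem~\ref{thm:lower}: Sample Complexity Lower Bound}\label{app:lower}

\textbf{Step 1: Two hard MDPs.}
Number the states and actions from $0$, and note that $\lambda\le1/48$. State $0$ has $r=0$, and every other state is absorbing with $r=1$. At state $0$, action $a$ stays with probability $u_a=\tau(1-(1-\gamma)y_a)$, and otherwise moves to state $1$. In the MDP $\mathcal M_k$, $k\in\{0,1\}$, set $y_k=\frac14+12\lambda\le\frac12$ and $y_a=\frac14$ for $a\ne k$.

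\medskip\noindent
\textbf{Step 2: A good policy identifies the MDP.}
Let $v=V^\pi(0)$ and $y=\sum_a\pi(a|0)y_a$. Since $v\le1=V^\pi(1)$ and $u_a\le\tau$,
\[
\rho_{P_{0,a}}(V^\pi)=\frac{u_a}\tau v+1-\frac{u_a}\tau=v+(1-\gamma)y_a(1-v).
\]
The Bellman equation then gives $v=\gamma y/(1+\gamma y)$. For $0\le y\le\frac12$, the derivative of this expression is at least $\gamma/(1+\gamma/2)^2\ge\frac14$. Hence $V^*(0)-V^\pi(0)\ge3\lambda(1-\pi(k|0))$ in $\mathcal M_k$, and a $\lambda$-optimal policy has $\pi(k|0)\ge\frac23$. The algorithm therefore yields a test between $\mathcal M_0$ and $\mathcal M_1$ with both error probabilities at most $\delta$.

\medskip\noindent
\textbf{Step 3: The cost of testing.}
The two MDPs differ only at the pairs $(0,0)$ and $(0,1)$, where $u_a$ changes by $12\tau(1-\gamma)\lambda$. In both, $u_a\ge3\tau/4$ and $1-u_a\ge(1-\gamma\tau)/4$. The Kullback--Leibler divergence between Bernoulli laws with means $u$ and $u'$ is at most $(u-u')^2/(u'(1-u'))$. So the divergence $K$ between the two laws of the data satisfies
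\[
K\le2N\,\frac{144\,\tau^2(1-\gamma)^2\lambda^2}{3\tau(1-\gamma\tau)/16}=\frac{1536\,N\tau(1-\gamma)^4\epsilon^2}{1-\gamma\tau}.
\]
By the Bretagnolle--Huber inequality \citep[Theorem~14.2]{ls}, the two error probabilities of any test sum to at least $\frac12e^{-K}$. Thus $K\ge\log\frac1{4\delta}$, which gives the bound on $N$. \qed

\end{document}
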